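# Annealing the correntropy scale is optimal among polynomial-time regression estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rates for maximum correntropy criterion regression (MCCR) with a vanishing scale concern the global minimizer of a nonconvex risk. This paper determines how much of the benefit of a small scale is available in polynomial time. Consider linear regression with $d$ Gaussian covariates, and let $J(r)$ be $r^2$ times the Fisher information of the noise smoothed at scale $r$. For every unimodal noise with polynomially bounded height and range, accuracy $\rho$ in polynomial time takes $d/\inf_{r\ge\rho}J(r)$ observations, up to an arbitrarily small power of the sample size. The upper bound is attained by lowering the scale gradually. The lower bound holds for all polynomial-time estimators, assuming that learning with errors is subexponentially hard, and it extends to arbitrary noise after a random jitter. For Gaussian scale mixtures the global minimizer needs only about $d/J(\rho)$ observations, which can be polynomially fewer.

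## 1 Introduction

MCCR replaces the squared loss by the bounded loss $\sigma^2(1-e^{-t^2/\sigma^2})$. Its learning theory was developed for diverging and fixed scales by Feng et al. (2015) and Feng and Ying (2020). Jing and Yang (2021) treated $\sigma=n^\theta$ with $\theta\in(-1/4,0)$, for mixtures of symmetric noises with positive Fourier transforms. These results are about a global minimizer. In practice one runs a local iteration, often while lowering the scale, as in the graduated nonconvexity of Blake and Zisserman (1987).

Several other works bear on what such an iteration can achieve. Fine features of the noise permit unusually accurate estimation (Han et al., 2026; Compton and Schramm, 2026), and Gupta et al. (2022) measured them by a smoothed Fisher information. When $n/d$ is fixed, message passing predicts a computational threshold (Barbier et al., 2019), which is known to bind first-order methods (Celentano et al., 2020). The closest lower bounds are those of Diakonikolas et al. (2025), for discrete Gaussian noise, and of Compton and Schramm (2026), for Gaussian noise with an atom. Each concerns one family of noise laws, and each is restricted to statistical query algorithms.

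Three questions about vanishing scales therefore remain. First, for which noises does a small scale help? Second, when does gradual lowering reach that scale? Last, when it does not, can another algorithm do better?

This paper answers all three for linear regression with Gaussian design, by means of one function $J$ of the scale. A global search needs $nJ(r)\gg d$ only at the target scale. Annealing needs it at every scale on the way down. The main theorem says that this second requirement binds every efficient algorithm, for each unimodal noise law separately, even when the law is known.

Section 2 defines the estimators. Section 3 states and proves the theorems. Sections 4 and 5 contain examples and an application to MCCR with $\sigma=n^\theta$, and Section 6 concludes.

## 2 Definition of MCCR and of annealing

We observe $n$ independent copies $(x_i,y_i)$ of
$$Y=X^\top\beta^*+\varepsilon,\qquad X\sim N(0,I_d),\qquad \|\beta^*\|\le n,\tag{1}$$
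where $\varepsilon$ is independent of $X$ and has a known density $p$. The $L^2$ distance between two linear functions is then the Euclidean distance between their coefficients. The letter $Z$ always denotes a fresh standard normal variable, and $\phi_r$ is the $N(0,r^2)$ density.

Put $\mathcal K_\sigma(t)=e^{-t^2/\sigma^2}$. The MCCR estimator is
$$\beta_z\in\arg\min_{\|\beta\|\le n}\frac1n\sum_{i=1}^n\sigma^2\bigl(1-\mathcal K_\sigma(y_i-x_i^\top\beta)\bigr).\tag{2}$$

An *annealed estimator* starts at $0$ and splits the data into $O(\log n)$ batches of size $m$. On each batch it takes one gradient step
$$\beta\leftarrow\beta+\frac1{m\mu}\sum_i\psi(y_i-x_i^\top\beta+\sqrt v\,Z_i)\,x_i .\tag{3}$$
The triple $(\psi,\mu,v)$ is tuned to a radius that is halved after each step. We use two choices of $\psi$.

- The *correntropy step* has $v=0$ and $\psi(t)=\psi_\sigma(t):=t\mathcal K_\sigma(t)$, so it is a gradient step for (2).
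- The *log-correntropy step* has $\psi=-(\log p*\phi_{\sqrt v})'$. Here $p*\phi_{\sqrt v}(t)$ is proportional to the correntropy $\mathbb E\mathcal K_{\sqrt{2v}}(t-\varepsilon)$ between a residual $t$ and the noise.

## 3 Regression with unimodal noises

### 3.1 Definitions and assumptions

The quantities $d$, $p$ and the target accuracy $\rho$ may depend on $n$, and limits are taken as $n\to\infty$. The constants $c,C>0$ do not depend on $n$. We write $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$.

**Definition 1 (Information profile).** With $p_r=p*\phi_r$, let
$$J(r)=r^2\int\frac{(p_r')^2}{p_r},\qquad J_*(\rho)=\inf_{r\ge\rho}J(r).$$

Convolution decreases Fisher information. Hence $J\le1$ and $J(r)/r^2$ is nonincreasing, but $J$ itself need not be monotone.

**Definition 2 (Gaussian scale mixture).** The noise is a Gaussian scale mixture if $\varepsilon=VZ$ with $V\ge0$ independent of $Z$. In that case put
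$$a(\sigma)=\mathbb E\Bigl(1+\frac{2V^2}{\sigma^2}\Bigr)^{-3/2}=\frac{\sigma^3}{4\sqrt\pi}\int\xi^2e^{-\sigma^2\xi^2/4}\hat p(\xi)\,d\xi,$$
$$b(\sigma)=\mathbb E\Bigl(1+\frac{2V^2}{\sigma^2}\Bigr)^{-1/2}=\frac{\sigma}{2\sqrt\pi}\int e^{-\sigma^2\xi^2/4}\hat p(\xi)\,d\xi .$$

These laws are unimodal. They include the Gaussian, Cauchy, Laplace, Linnik and symmetric stable laws and their mixtures, which are the examples of Jing and Yang (2021).

**Assumption 1 (Polynomial ranges).** There are constants $\delta\in(0,1)$ and $B\ge1$ such that $n^\delta\le d\le n$, $n^{-B}\le\rho\le1$,
$$\mathbb P(|\varepsilon|\le1)\ge\tfrac12,\qquad \mathbb P(|\varepsilon|>n^B)\le n^{-2},$$
and the function $p$ has total variation at most $n^B$.

Learning with errors (LWE; Regev, 2009) asks one to distinguish uniform samples from samples $(g,\langle g,w\rangle+e\bmod q)$. The secret $w$ and the vectors $g$ are uniform in $\mathbb Z_q^\ell$, and the errors $e$ are discrete Gaussian.

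**Assumption 2 (Subexponential LWE).** For every fixed integer $c_0\ge3$, no algorithm with running time $2^{\ell^{2/3}}$ solves LWE with modulus $q=\ell^{c_0}$ and error width $\ell$, with advantage $2^{-\ell^{2/3}}$, for all large $\ell$.

The known attacks take time exponential in $\ell$. Assumptions of this kind are used by Gupte et al. (2022) and Vardi (2026).

Algorithms here are randomized and nonuniform, so they may contain tables of $p$ and of functions derived from it. They read their inputs to polynomially many digits. As is usual for continuous reductions, we describe them with real numbers and suppress rounding.

### 3.2 Theoretical results on sample complexity

**Theorem 1.** *Let Assumption 1 hold and let the noise be a Gaussian scale mixture. If $\sigma\ge\rho$ and*
$$n\,\frac{\rho^2}{\sigma^2}\,\frac{a(\sigma)^2}{b(\sigma)}\ge d\log^2n,$$
*then $\|\beta_z-\beta^*\|\le\rho$ with probability $1-o(1)$. Such a $\sigma$ exists whenever $nJ(\rho)\ge d\log^5n$.*

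Thus the global minimizer needs information only at the target scale.

**Theorem 2.** *Let Assumption 1 hold and suppose $nJ_*(\rho)\ge d\log^7n$. Annealing with log-correntropy steps runs in polynomial time and has error at most $\rho$ with probability $1-o(1)$. For Gaussian scale mixtures the same is true with correntropy steps.*

The first assertion needs no condition on the shape of $p$. The main result is its converse.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose that*
$$nJ(r)\le d\,n^{-\delta}\quad\text{for some } r\ge\rho .$$

*(a) Let $p$ be unimodal or, more generally, let $p_0\le p\le(1+n^{-\delta})p_0$ for a unimodal function $p_0$. Then no polynomial-time estimator satisfies, for all large $n$,*
$$\inf_{\|\beta^*\|\le1}\mathbb P\bigl(\|\hat\beta-\beta^*\|\le\rho\bigr)\ge\tfrac12 .$$

*(b) Let $p$ be arbitrary. Then the same conclusion holds for the jittered noise density $n^{-\delta}p+(1-n^{-\delta})p_{r'}$, for some $r'\in[r,n^\delta r]$.*

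Since $\delta$ can be arbitrarily small, Theorems 2 and 3 place the polynomial-time threshold for unimodal noise at
$$n\approx d/J_*(\rho).$$
No symmetry, smoothness or finite variance is required. A single uninformative scale prevents efficient use of all the information at finer scales.

### 3.3 Proofs of Theorems 1 and 2

For a Gaussian scale mixture and any real $u$,
$$\mathbb E\mathcal K_\sigma(\varepsilon+u)\le b,\qquad \mathbb E\psi_\sigma(\varepsilon+u)^2\le\sigma^2b,\qquad \Bigl(1+\frac{2u^2}{\sigma^2}\Bigr)^{-3/2}a\le\mathbb E\psi_\sigma'(\varepsilon+uZ)\le a,\tag{4}$$
where $a=a(\sigma)\le b=b(\sigma)$. The first and third bounds are Gaussian integrals given $V$. The second follows from $\psi_\sigma^2\le\sigma^2\mathcal K_\sigma$.

**Lemma 1.** *For a Gaussian scale mixture let $H(r)=\max_{r\le\sigma\le nr}(r/\sigma)^2a(\sigma)^2/b(\sigma)$. Then*
$$cH(r)\le J(r)\le CH(r)\log^2n+2n^{-2}.$$

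*Proof.* Fisher information is at least $(\mathbb E\psi')^2/\mathbb E\psi^2$, so (4) gives the first inequality.

For the second, write $p_r=\mathbb E\phi_T$ with $T^2=V^2+r^2$. For $\sigma=2^jr\le nr$ put
$$f=\mathbb E[\phi_T;\ \sigma\le T<2\sigma],\qquad w=\mathbb P(T<2\sigma),\qquad w'=\mathbb E[\sigma/T;\ T\ge2\sigma].$$
Convexity gives $\int f'^2/p_r\le\int f'^2/f\le w/\sigma^2$. We also have
$$|f'(t)|\le Cw|t|\sigma^{-3}e^{-t^2/8\sigma^2},\qquad p_r(t)\ge cw'\sigma^{-1}e^{-t^2/8\sigma^2},$$
so the same integral is at most $Cw^2/(w'\sigma^2)$. Since $a\ge w/27$ and $b\le w+w'$, it is at most $Ca^2/(b\sigma^2)\le CH(r)/r^2$.

There are $O(\log n)$ such blocks. The remaining part has $T>nr$ and contributes at most $(nr)^{-2}$, again by convexity. The triangle inequality in $L^2(1/p_r)$ finishes the proof. ∎

**Proof of Theorem 1.** Let $\Delta=\beta^*-\beta$, $t=\min(1,\|\Delta\|^2/\sigma^2)$ and
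$$g_\beta=\mathcal K_\sigma(\varepsilon)-\mathcal K_\sigma(\varepsilon+X^\top\Delta).$$
Then $\mathbb Eg_\beta=f(0)-f(\|\Delta\|^2/\sigma^2)$, where $f(x)=\mathbb E(1+2V^2/\sigma^2+2x)^{-1/2}$. Hence $\mathbb Eg_\beta\ge3^{-3/2}at$. From $\mathcal K_\sigma'=-2\psi_\sigma/\sigma^2$ and (4) we get $\mathbb Eg_\beta^2\le4bt$.

Suppose $\|\Delta\|\ge\rho$. Then $\mathbb Eg_\beta\ge c/n$. By Bernstein's inequality, the empirical mean of $g_\beta$ falls below half of $\mathbb Eg_\beta$ with probability at most
$$\exp(-cnta^2/b)\le\exp(-cd\log^2n).$$
Take a union bound over an $n^{-B-3}$-net of these $\beta$, which has $\exp(Cd\log n)$ points. When all $\|x_i\|\le n$, passing to the net changes $g_\beta$ by at most $n^{-2}$. So with probability $1-o(1)$ every such $\beta$ has larger empirical risk than $\beta^*$. The last assertion follows from Lemma 1. ∎

**Proof of Theorem 2.** Let $l=\lceil2\log n\rceil$. We start from $r=4ln$ and maintain $\|\Delta\|\le r/(4l)$, halving $r$ until it falls below $\rho$. Write $\tilde\varepsilon=\varepsilon+\sqrt vZ$. It suffices to find, for each $r\ge\rho$, a triple $(\psi,\mu,v)$ with
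$$\Bigl|\frac{\mathbb E\psi'(\tilde\varepsilon+X^\top\Delta)}{\mu}-1\Bigr|\le\frac14,\qquad \frac{\mathbb E\,\psi(\tilde\varepsilon+X^\top\Delta)^2\|X\|^2}{\mu^2}\le\frac{Cdr^2l^2}{J_*(\rho)}.\tag{5}$$
Indeed, by Stein's identity the mean of the step (3) is then within $\|\Delta\|/4$ of $\Delta$. Its fluctuation exceeds $r/(16l)$ with probability at most $Cdl^4/(mJ_*)$. Summed over all stages, this is at most $Cdl^6/(nJ_*)=o(1)$.

For a Gaussian scale mixture take the $\sigma$ attaining $H(r)$, and $\mu=a(\sigma)$. Then (5) follows from (4) and Lemma 1.

In general let $I_j$ be the Fisher information of $p*N(0,v_j)$, where $v_j=r^2(1+j/l)$ and $0\le j\le l$. Since $I_0/I_l\le2n\le e^l$, some $j$ has $I_{j-1}\le eI_j$. Take $v=v_j$ and $\mu=I_j$. Write $\tilde\varepsilon=\varepsilon_0+\zeta$, where $\varepsilon_0\sim p*N(0,v_{j-1})$ and $\zeta\sim N(0,r^2/l)$ are independent.

Let $\psi_0$ be minus the logarithmic derivative of the density of $\varepsilon_0$. Let $\mathcal L$ be the density of $N(0,r^2/l+\|\Delta\|^2)$ relative to the law of $\zeta$, so that $\|\mathcal L-1\|_2\le l\|\Delta\|^2/r^2\le1/(16l)$. Integration by parts in $\varepsilon_0$ gives
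$$\mathbb E\psi'(\tilde\varepsilon+X^\top\Delta)-\mu=\mathbb E\bigl[\psi(\tilde\varepsilon)\psi_0(\varepsilon_0)(\mathcal L(\zeta)-1)\bigr].$$
By Cauchy–Schwarz and independence, this is at most $\sqrt e\,\mu/(16l)$ in absolute value.

Finally, $\psi(\tilde\varepsilon)=\mathbb E[Z\mid\tilde\varepsilon]/\sqrt v$, so $\mathbb E\psi(\tilde\varepsilon)^4\le3/v^2\le3n^2\mu^2$. A shift of $\zeta$, Hölder's inequality and interpolation between $L^2$ and $L^4$ give
$$\mathbb E\psi(\tilde\varepsilon+u)^2\le\|\psi(\tilde\varepsilon)\|_{2l/(l-1)}^2\,e^{l^2u^2/2r^2}\le\mu(3n^2)^{1/l}e^{l^2u^2/2r^2}.$$
Put $u=X^\top\Delta$ and integrate against $\|X\|^2$. The result is at most $Cd\mu$. Since $\mu\ge J_*/(2r^2)$, (5) follows. ∎

### 3.4 Proof of Theorem 3

We first turn LWE into noisy equations with a sparse secret. From these equations we answer three kinds of query about a hidden regression vector. We then assemble the answers into a sample with the prescribed noise.

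Several devices come from earlier work. Turning modular equations into Gaussian covariates follows Bruna et al. (2021) and Gupte et al. (2022). The Gaussian decomposition in Step 3 of Lemma 4 is in the spirit of Brakerski and Döttling (2020). Rejection sampling is used in the reductions of Brennan et al. (2018) and, with varying periods, of Diakonikolas et al. (2022).

Throughout,
$$k=\lceil\exp(\ell^{3/5})\rceil,\qquad s=\lceil\log k\rceil .$$
A quantity is *negligible* if it is smaller than every power of $1/k$. The exponent in $k^{O(1)}$ is always an absolute constant. We need the following published result.

**Lemma 2 (Gupte et al., 2022, Corollary 4).** *Consider LWE in dimension $\ell$ with modulus $q\le k$ and error width $w_0$. Suppose that $s\log_2(k/s)-(\ell+1)\log_2q$, $\ell-\log_2\log q$ and $w_0^2$ all grow faster than $\log k$. This problem reduces to LWE in dimension $k$ with polynomially many samples, error width $O(w_0\sqrt s)$, and a secret uniform among the vectors in $\{0,\pm1\}^k$ with $s$ nonzero entries. The added time and the loss of advantage are polynomial in $k$.*

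The hypotheses hold for the parameters of Assumption 2, and polynomials in $k$ are $2^{O(\ell^{3/5})}$. So the sparse problem, whose error width is at most $s^3$, has no distinguisher with time and inverse advantage polynomial in $k$.

Let $Q$ be a prime and let $S\subset\{1,\dots,k\}$ have $s$ elements. A *sparse equation* consists of independent uniform $\alpha_1,\dots,\alpha_k\in\mathbb F_Q$ and a label $\alpha_0$. Independently of the $\alpha_j$, the label is $\sum_{j\in S}\alpha_j$ with probability $1/k$ and is drawn uniformly otherwise.

**Lemma 3.** *Let $Q\ge k$ be polynomial in $k$. Under Assumption 2, no polynomial-time algorithm recovers every $S$ from independent sparse equations with probability $1/4$, for all large $k$.*

*Proof.* Suppose one does, using at most $k^{A}$ equations. Let $t$ be the least integer with $q^t\ge Q^2k^{4A+8}$. Choose $c_0\ge12$ so large that $s^{6t}\le(q^t)^{6/c_0}\le k$.

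Take sparse LWE samples and multiply their coordinates by fixed random signs. With probability $2^{-s}\ge1/(2k)$ the secret becomes the indicator of a set $S$. Up to a negligible event, all errors are at most $s^4$ in absolute value.

Consider $t$ samples with vectors $g_1,\dots,g_t\in\{0,\dots,q-1\}^k$. The integer $\sum_{j\in S}g_{ij}$ is one of the $s(2s^4+1)$ integers in $[0,sq)$ that lie within $s^4$ of the label modulo $q$. Guess it uniformly from this list, and let $e\in\mathbb Z^t$ be the vector of guessing errors. Then $e$ takes at most $s^{6t}$ values, its entries are smaller than $Q$ in absolute value, and
$$\mathbb P(e=0)=\bigl(s(2s^4+1)\bigr)^{-t}\ge1/k .$$

Draw $h\in\mathbb F_Q^t$ uniformly. Put $\alpha_j=\sum_ih_ig_{ij}$, and let $\alpha_0$ be the same combination of the guesses. Thus $\alpha_0=\sum_{j\in S}\alpha_j+\langle h,e\rangle$.

We use the leftover hash lemma (Dodis et al., 2008, Lemmas 2.2 and 2.4). It says that a universal hash into $Q$ values, applied to a variable uniform on $N$ points, is within $\sqrt{QN'/N}$ of uniform, jointly with the key, any independent variables, and side information taking $N'$ values. Apply it to the $k$ columns in turn. Up to total variation
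$$k\sqrt{Q(s^6/q)^t}\le k^{-A-1},$$
the vector $(\alpha_1,\dots,\alpha_k)$ is uniform and independent of $(h,e)$.

Moreover $\langle h,e\rangle$ is uniform given any $e\ne0$. Replacing $\alpha_0$ by a uniform value with a suitable known probability therefore yields a sparse equation. Run the supposed algorithm on such equations, and test its output on $k$ fresh LWE samples. This distinguishes with advantage $c/k$, a contradiction. ∎

Now fix scales $R$ and $\tau$. A *query* about $\beta$ returns a fresh $x\sim N(0,I_d)$ together with one of the following pieces of information about $u=x^\top\beta$.

- An **exact query** returns $u$.
- A **periodic query**, with period $L\le R/k$, returns $u+\tau Z\bmod L$ with probability $1/k$, and a uniform point of $[0,L)$ otherwise.
- A **weak query**, with amplitude $\eta>0$, frequency $|\xi|\le k^2/R$ and phase $\varphi$, returns a random sign with mean $\eta\cos(\xi u+\varphi)$.

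**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Fix $A$, and let $k^{C_0}\le d\le k^A$, $k^{-A}\le R\le1$ and $\tau=k^{-A}$. Consider a list of at most $k^A$ queries, of which at most $d/2$ are exact, and whose weak queries satisfy*
$$\max_i\eta_i\le k^{-C_0},\qquad\sum_i\eta_i^2\le d\,k^{-C_0}.\tag{6}$$
*From sparse equations with a polynomially bounded $Q\ge k^{2A+1}$, a polynomial-time algorithm produces answers such that, for a Gaussian vector $\beta$ whose law does not depend on the list:*

*(i) the joint law of $\beta$ and the answers is within $o(1)$ in total variation of the law of $\beta$ and independent true answers;*

*(ii) with probability $1-o(1)$ we have $R\le\|\beta\|\le3\sqrt kR$, and the algorithm can compute $S$ from any vector within $R/5$ of $\beta$.*

*Proof.* **Step 1: the hidden vector.** Draw $\lfloor d/2\rfloor$ standard Gaussian rows $X_0$. Let $\Pi$ be the projection onto their orthogonal complement, which has dimension $d_1\ge d/2$. Put $\Lambda=(k-s)R^2/d_1$ and draw, independently given $X_0$,
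$$U_1,\dots,U_k\sim N(0,\Pi/d_1),\qquad\zeta\sim N(0,\Lambda\Pi),\qquad\beta_0\sim N(0,2\Lambda(I-\Pi)).$$
Define
$$\beta=\beta_0+\zeta-R\sum_{j\notin S}U_j,\qquad e=\zeta+R\sum_{j\notin S}U_j .$$
Given $X_0$, the three objects $\beta\sim N(0,2\Lambda I)$, $e\sim N(0,2\Lambda\Pi)$ and $U_S=(U_j)_{j\in S}$ are independent, being jointly Gaussian and uncorrelated. In particular $\beta$ is independent of $X_0$.

The algorithm does not know $\beta$. It does know $X_0\beta=X_0\beta_0$, which answers the exact queries. It also knows the two vectors
$$g=\beta_0+2\zeta=\beta+e,\qquad h=\beta_0+\zeta-R\sum_{j=1}^kU_j=\beta-R\sum_{j\in S}U_j .$$
With probability $1-o(1)$, the norm of $\beta$ is as stated and $\Sigma=U^\top U$ satisfies $\|\Sigma-I\|\le1/k$. On this event, if $\|\hat\beta-\beta\|\le R/5$, rounding $U^\top(\hat\beta-h)/R$ gives the indicator of $S$. This proves (ii).

For any row $x$ write $z=U^\top x$, so that
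$$u=x^\top h+R\sum_{j\in S}z_j .\tag{7}$$
Let $\varsigma^2=1+1/k$. Labelled vectors $z\sim N(0,\varsigma^2I_k)$ can be lifted to rows as follows. Accept $z$ with probability $\exp\{-z^\top(\Sigma^{-1}-\varsigma^{-2}I)z/2\}$, which succeeds at least a third of the time, and set
$$x=U\Sigma^{-1}z+(I-U\Sigma^{-1}U^\top)x',\qquad x'\sim N(0,I_d).$$
Then $x\sim N(0,I_d)$ and $U^\top x=z$, and the conditional law of the label given $z$ is unchanged.

**Step 2: periodic queries.** Given a sparse equation, draw $z_j$ from $N(0,\varsigma^2)$ conditioned on $\lfloor QRz_j/L\rfloor\equiv\alpha_j \pmod Q$. Since $R/L\ge k$, Poisson summation shows that each residue has probability $(1+O(e^{-k^2}))/Q$. So $z$ is Gaussian up to a negligible error. Lift it, and answer
$$x^\top h+L(\alpha_0+\mathrm{Unif}[0,1])/Q+\tau Z\pmod L.$$
A uniform label gives a uniform answer. By (7), a correct label gives $u+\tau Z$ up to a shift of at most $sL/Q$. Over all queries, the total variation error is $O(k^AsL/(Q\tau))=o(1)$.

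**Step 3: weak queries.** Put $\lambda=\xi R$. We construct a row $x$ and a complex variable $G$ with
$$\mathbb E[G\mid x,\beta,U_S]=e^{i\lambda\sum_{j\in S}z_j}\bigl(1+M(z_S)\bigr).\tag{8}$$
The function $M$ will satisfy
$$\mathbb EM=0,\quad\mathbb E\nabla M=0\quad\text{under }N(0,I_s),\qquad|\partial^jM(z_S)|\le k^{O(1)}(1+\|z_S\|),\tag{9}$$
where $\partial^j$ is any partial derivative of order $0\le j\le4$. The answer is a sign with conditional mean $\eta\operatorname{Re}(e^{i\xi x^\top h+i\varphi}G)$, clipped to $[-1,1]$.

*Case $|\lambda|>2$.* Let
$$f(t)=e^{i\lambda t}\bigl(1+c_\lambda(\cos\lambda t-e^{-\lambda^2/2})\bigr),$$
with $c_\lambda$ chosen so that $\mathbb Ef(\varsigma Z)=0$. This equation reads
$$e^{-\lambda^2\varsigma^2/2}+c_\lambda\Bigl(\tfrac12+\tfrac12e^{-2\lambda^2\varsigma^2}-e^{-\lambda^2(1+\varsigma^2)/2}\Bigr)=0,$$
so $|c_\lambda|\le0.3$ and $|f|\le2$. Given a sparse equation, draw each $z_j$ from the density
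$$\phi_\varsigma(t)\Bigl(1+\tfrac12\operatorname{Re}\bigl(e^{-2\pi i\alpha_j/Q}f(t)\bigr)\Bigr).$$
Then $z\sim N(0,\varsigma^2I)$. Given $z$, the $\alpha_j$ are independent and $\mathbb E[e^{2\pi i\alpha_j/Q}\mid z]=f(z_j)/4$. Lift $z$ and take $G=k4^se^{2\pi i\alpha_0/Q}$, whose conditional mean is $\prod_{j\in S}f(z_j)$. This is (8) with
$$M=\prod_{j\in S}\bigl(1+c_\lambda(\cos\lambda z_j-e^{-\lambda^2/2})\bigr)-1 .$$
This function is even and has mean zero. Since $4^s=k^{O(1)}$ and $|\lambda|\le k^2$, (9) holds. No clipping occurs when $C_0$ is large.

*Case $|\lambda|\le2$.* Draw all these rows directly, and let $\mathbf D$ be the matrix with rows $(k^4\eta_i/R)x_i^\top$. Chevet's inequality gives
$$\mathbb E\|\mathbf D\|\le\frac{k^4}R\Bigl[\Bigl(\sum\eta_i^2\Bigr)^{1/2}+\sqrt d\max\eta_i\Bigr].$$
By (6), $2\Lambda\|\mathbf D\|^2\le1$ with probability $1-o(1)$. Add to $\mathbf Dg=\mathbf D\beta+\mathbf De$ a Gaussian vector with covariance $I-2\Lambda\mathbf D\Pi\mathbf D^\top$. After integrating out $e$, the result has law $N(\mathbf D\beta,I)$.

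So for each row we obtain $\tilde u=u+RZ/(k^4\eta)$, with independent errors. Put $\nu=\lambda\sqrt s$, $T=s^{-1/2}\sum_{j\in S}z_j$ and
$$G=e^{\nu^2/2}\bigl(1-\nu^2+i\xi(\tilde u-x^\top h)\bigr).$$
Then (8) holds with
$$M=e^{\nu^2/2-i\nu T}(1-\nu^2+i\nu T)-1,\qquad\frac{dM}{dT}=\nu^2e^{\nu^2/2-i\nu T}(T+i\nu).$$
Both have mean zero for standard normal $T$, because $\mathbb Ee^{-i\nu T}=e^{-\nu^2/2}$ and $\mathbb ETe^{-i\nu T}=-i\nu e^{-\nu^2/2}$. Since $e^{\nu^2/2}\le Ck^2$, (9) holds. Also
$$\eta|G|\le Ck^3\eta(1+|T|)+C|Z|/k^2,$$
so clipping has a negligible effect.

**Step 4: the error $M$ cannot be detected.** In Step 2 and in the first case of Step 3, the law of an answer given the variables of Step 1 depends only on $(\beta,U_S)$. Off the event $\|\Sigma-I\|\le1/k$ we may define the answers by the same laws, at a cost $o(1)$. They are then independent of $e$, which justifies integrating out $e$ above.

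Hence, up to $o(1)$, all answers are independent given $(X_0,\beta,U_S)$, and the exact and periodic ones are true answers. By (7) and (8), the $i$th weak sign has mean $\mu_i+E_i(U_S)$, where
$$\mu_i=\eta_i\cos(\xi_iu+\varphi_i),\qquad E_i(U_S)=\eta_i\operatorname{Re}\bigl(e^{i\xi_iu+i\varphi_i}M_i(U_S^\top x)\bigr).$$
Here we ignore clipping. This replaces the law by a signed measure of total mass one at negligible distance.

Fix $X_0$ and $\beta$ with $\|\beta\|\le3\sqrt kR$. Condition the columns of $U_S$ to have norm at most $2$, which changes their law negligibly. Let $\mathcal L$ be the density of the weak answers relative to true answers, averaged over $U_S$. With an independent copy $U_S'$,
$$\mathbb E\mathcal L^2=\mathbb E_{U_S,U_S'}\prod_i(1+K_i),\qquad K_i=\mathbb E_x\frac{E_i(U_S)E_i(U_S')}{1-\mu_i^2}.$$

Let $\Gamma$ be the Gram matrix of $(\beta/\|\beta\|,U_S,U_S')$, and let $\Delta_\Gamma\le4$ be the largest absolute entry of $\Gamma-I$. Then $K_i=\mathbb E\Psi(t_0,z,z')$ for $(t_0,z,z')\sim N(0,\Gamma)$. The function $\Psi$ is a sum of four terms, each a product of a function of $t_0$, of $M_i(z)$ or its conjugate, and of $M_i(z')$ or its conjugate.

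Let $K(t)$ be the mean of $\Psi$ under the covariance $I+t(\Gamma-I)$. Gaussian integration by parts gives
$$K'(t)=\tfrac12\sum_{j,j'}(\Gamma-I)_{jj'}\,\mathbb E\,\partial_j\partial_{j'}\Psi .$$
At $t=0$ the three arguments are independent. After two differentiations, one of the two $M_i$ factors has been differentiated at most once, so it has mean zero by (9). Thus $K(0)=K'(0)=0$.

Applying the formula twice, with (9) and $|\xi_i|\|\beta\|\le k^{O(1)}$, bounds $K''$ and gives
$$|K_i|\le k^{O(1)}\eta_i^2\Delta_\Gamma^2.$$
For large $C_0$, (6) yields $\sum_i|K_i|\le d\Delta_\Gamma^2/k$. Finally $\mathbb P(\Delta_\Gamma>t)\le Cs^2e^{-cdt^2}$ for $t\le4$, and so
$$\mathbb E\mathcal L^2\le\mathbb E\exp(d\Delta_\Gamma^2/k)=1+O(s^2/k).$$
Since $\mathbb E\mathcal L=1$, we get $\mathbb E|\mathcal L-1|=o(1)$, which proves (i). ∎

**Proof of Theorem 3.** Suppose such an estimator exists. Take $n=k^D$, where the integer $D$ is large in terms of $\delta$.

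We have $J(r)\ge c\min(1,r^2)$. For $r\ge1$ this follows from $c/r\le2p_r(0)\le\int|p_r'|\le\sqrt{J(r)}/r$, and for $r\le1$ from the monotonicity of $J(r)/r^2$. The scale $r$ in the hypothesis is therefore at most $Cn^{-\delta/2}$. Put
$$L_0=k^2r,\qquad R=k^3r,\qquad W=k^4r\le1 .$$
The noise density to be simulated is $\tilde p=p$ in case (a), and $\tilde p=n^{-\delta}p+(1-n^{-\delta})p_{kr}$ in case (b).

**Step 1: local averages of the noise are nearly constant.** Let $\omega(t)=(\pi W)^{-1}\operatorname{sech}(t/W)$, and define
$$\bar p=p*\omega,\qquad\gamma=\frac{r\,(|p_r'|*\omega)}{\bar p}+n^{-2}.$$
Since $\omega(x+t)\le e^{|t|/W}\omega(x)$, both $\bar p$ and $\gamma$ change by bounded factors over distances $O(W)$. For the same reason, $p_r*\omega$ and $\tilde p*\omega$ are at most $C\bar p$. Cauchy–Schwarz gives $(|p_r'|*\omega)^2\le(p_r*\omega)\bigl((p_r'^2/p_r)*\omega\bigr)$, and hence
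$$\int\gamma^2\bar p\le C\bigl(J(r)+n^{-4}\bigr)\le Cdn^{-1-\delta}.\tag{10}$$

Call $f$ a *test function* if $|f^{(j)}|\le C_j(kr)^{-j}W\omega$ for all $j\ge0$, with constants $C_j$ independent of $n$. We claim that every test function satisfies
$$\Bigl|\int f(t)\bigl(p(y-t)-\bar p(y)\bigr)dt\Bigr|\le Crk^8\gamma(y)\bar p(y).\tag{11}$$

The left side is $|f_0*p(y)|$, where $f_0=f-(\int f)\omega$ is a test function with integral zero. Its primitive $f_1$ satisfies $|f_1|\le CW^2\omega$. Let $\Phi$ denote convolution with $\phi_r$, and put $f_2=\sum_{0\le j<D}(I-\Phi)^jf_1$. Then $|f_2|\le CW^2\omega$ and
$$f_0*p=f_2*p_r'+\bigl((I-\Phi)^Df_0\bigr)*p .$$
The first term is at most $CW^2\gamma\bar p/r=Crk^8\gamma\bar p$. By Taylor's formula, $|f''|\le\omega$ implies $|(I-\Phi)f|\le Cr^2\omega$. Iterating this bounds the second term by $Ck^{-2D}W\bar p=Cn^{-2}W\bar p$, which proves (11).

Convolution with $\phi_{kr}$ preserves test functions. So (11) also holds with $\tilde p(y-t)$ in place of $p(y-t)$.

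Fix a smooth cutoff $0\le\chi_0\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let
$$F_y(t)=\chi_0(t/W)\bigl(\tilde p(y-t)-\bar p(y)\bigr).$$
Then $\|F_y\|_1\le CW\bar p(y)$, and (11) gives
$$|\hat F_y(\xi)|\le Crk^8\gamma(y)\bar p(y)\qquad\text{for }|\xi|\le1/(kr).\tag{12}$$
We also have the one-sided bound
$$F_y(t)\ge-C\bigl(k^7\gamma(y)+n^{-\delta}\bigr)\bar p(y).\tag{13}$$

To see this in case (a), take two smooth probability densities, supported on $[2W,3W]$ and $[-3W,-2W]$. For $|t|\le2W$, unimodality shows that $p_0(y-t)$ is at least the smaller of the two corresponding averages of $p_0(y-\cdot)$. By (11), both averages of $p(y-\cdot)$ are at least $(1-Ck^4\gamma(y))\bar p(y)$. In case (b), use $\tilde p\ge(1-n^{-\delta})p_{kr}$ and apply (11) to $kr\,\phi_{kr}(\cdot-t)$. The shape of the noise is used only here.

**Step 2: the exceptional responses.** Let $C_1=C_0+11$ and
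$$\mathcal B=\{y:\ \gamma(y)>k^{-C_1}\ \text{ or }\ \bar p(y)<n^{-B-2}\}.$$
The $\tilde p$-mass of the $W$-neighbourhood of $\mathcal B$ is at most $C$ times the $\bar p$-mass of its $2W$-neighbourhood. On the latter, $\gamma>ck^{-C_1}$ or $\bar p<Cn^{-B-2}$. By (10) and the tail bound in Assumption 1,
$$\mathbb P_{\tilde p}\bigl(\operatorname{dist}(\varepsilon,\mathcal B)\le W\bigr)\le Ck^{2C_1}dn^{-1-\delta}+Cn^{-2}=o(d/n).\tag{14}$$

**Step 3: a random period recovers the high frequencies.** Let $L_0/L$ have a fixed smooth density $\chi$ with compact support in $(1,2)$, and put $\bar L=\mathbb EL$. For bounded, compactly supported $F$, the substitution $t=jL$ in each term with $j\ne0$ gives
$$\mathbb E\,L\sum_{j\in\mathbb Z}F(u+jL)=\bar LF(u)+\int F(u+t)\,\Xi(t/L_0)\,dt,\qquad \Xi(x)=\frac1{|x|}\sum_{j\ge1}\chi\Bigl(\frac j{|x|}\Bigr).$$
The function $\Xi$ vanishes near $0$. By Poisson summation it equals $\sum_{j\in\mathbb Z}\hat\chi(2\pi jx)$ for $x\ne0$, so $1-\Xi$ is a Schwartz function. Put $\kappa(t)=(1-\Xi(t/L_0))/\bar L$. Then $\|\kappa\|_1\le C$, and $|\hat\kappa(\xi)|\le C_j(1+L_0|\xi|)^{-j}$ for every $j$.

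Let $o$ be the answer to a periodic query with this random period, and define
$$N_y=\frac k{\bar L}\Bigl(L\sum_jF_y(o+jL)-\int F_y\Bigr).$$
A uniform answer contributes zero mean. Therefore
$$\mathbb E[N_y\mid u]=(F_y-F_y*\kappa)*\phi_\tau(u).\tag{15}$$
For $y\notin\mathcal B$, (13) and (12) at $\xi=0$ give
$$-\tfrac12\le-C\bigl(k^{10}\gamma(y)+k^3n^{-\delta}\bigr)\le\frac{N_y}{\bar p(y)}\le Ck^3n^{2B+2}.\tag{16}$$

**Step 4: a weak query recovers the low frequencies.** Let
$$F_y^{\rm low}(u)=\frac1{2\pi}\int_{|\xi|\le1/(kr)}\hat F_y\hat\kappa\,e^{i\xi u}\,d\xi,\qquad\eta(y)=\frac1{\pi\bar p(y)}\int_{|\xi|\le1/(kr)}|\hat F_y\hat\kappa|\,d\xi .$$
Since $L_0/(kr)=k$, the function $F_y^{\rm low}$ differs from $F_y*\kappa$ by a negligible multiple of $\bar p(y)$. By (12),
$$\eta(y)\le Ck^7\gamma(y).\tag{17}$$
Draw $\xi$ from this interval with density proportional to $|\hat F_y\hat\kappa|$, and note that $1/(kr)=k^2/R$. Make a weak query with amplitude $\eta(y)$, frequency $\xi$ and phase $\arg(\hat F_y\hat\kappa)(\xi)$. Given $u$, its sign has mean $2F_y^{\rm low}(u)/\bar p(y)$. If $\eta(y)=0$, use a fresh row and a fair sign.

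**Step 5: assembling the sample.** Let $\pi_0=n^{-2B-3}$. A *trial* performs one of the following three actions with the stated probability, and otherwise does nothing.

1. With probability $\pi_0$, draw $\varepsilon\sim\tilde p$. If $\operatorname{dist}(\varepsilon,\mathcal B)\le W$, make an exact query, and output $(x,u+\varepsilon)$ if $u+\varepsilon\in\mathcal B$.
2. With probability $\pi_0$, draw $y\sim\bar p$. If $y\notin\mathcal B$, make the weak query of Step 4, and output $(x,y)$ if the sign is positive.
3. With probability $1/2$, draw $y\sim\bar p$. If $y\notin\mathcal B$, make the periodic query of Step 3, and output $(x,y)$ with probability $\pi_0(1+2N_y/\bar p(y))$. This number lies in $[0,1]$ by (16).

Suppose the answers are true and $|u|\le W$. Relative to the Gaussian law of $x$, the output has density $\pi_0\tilde p(y-u)$ on $\mathcal B$. Off $\mathcal B$, by (15), its density is
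$$\pi_0\bigl[\bar p(y)+F_y^{\rm low}(u)+(F_y-F_y*\kappa)*\phi_\tau(u)\bigr].$$
Assumption 1 gives $\int|F_y(t)-F_y(t')|\,dy\le Cn^B|t-t'|$. Take $\tau\le n^{-B-3}$. Then the bracket is within $n^{-2}$ in $L^1(dy)$ of
$$\bar p(y)+F_y(u)=\tilde p(y-u).$$
The event $|u|>W=kR$ is negligible when $\|\beta\|\le3\sqrt kR$.

Run $\lceil2n/\pi_0\rceil$ trials. With probability $1-o(1)$ there are at least $n$ outputs. The first $n$ are within $o(1)$ in total variation of a sample from (1) with coefficient $\beta$ and noise $\tilde p$.

The list of queries does not depend on the answers, so it can be drawn in advance. By (14), the expected number of exact queries is $o(d)$. By (17), every amplitude is at most $k^{-C_0}$. By (10) and (17),
$$\mathbb E\sum\eta_i^2\le Ck^{14}dn^{-\delta}=o(dk^{-C_0}).$$
So with probability $1-o(1)$ the list satisfies the hypotheses of Lemma 4, for a large enough constant $A$.

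Answer the queries by Lemma 4 and apply the estimator. With probability $1/2-o(1)$ it returns a vector within $\rho\le R/5$ of $\beta$, which reveals $S$. This contradicts Lemma 3. ∎

**Remark 1.** Theorem 3(a) also covers unimodal laws with an unbounded density or an atom at the mode, provided the responses are rounded to a grid of inverse polynomial mesh. The proof uses only $\|\beta^*\|\ge n^{-B}$, so the response has a polynomially bounded density. Adding Gaussian noise of small enough polynomial width then changes no rounded response, with probability $1-o(1)$. This convolution preserves unimodality (Ibragimov, 1956) and does not increase $J$.

## 4 Examples

In this section $\approx$ hides powers of $\log n$. The noises are rescaled by a constant where Assumption 1 requires it.

**Example 1.** A small fraction $w$ of the responses is precise. The noise law is $((1-w)P_0+w\delta_0)*N(0,\rho^2)$, where $\rho$ is a sufficiently high power of $w$.

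Let $P_0$ be the Linnik law, with Fourier transform $(1+|\xi|^\nu)^{-1}$. For $\rho\le\sigma\le1$, Definition 2 gives
$$a(\sigma)\approx\sigma^\nu+w,\qquad b(\sigma)\approx\sigma^{\min(\nu,1)}+w.$$
By Lemma 1, for $\rho\le r\le1$,
$$J(r)\approx r^\nu+w\quad(\nu\le1),\qquad J(r)\approx r^{\min(2\nu-1,\,2)}+\frac{w^2}{r+w}\quad(\nu>1).$$
Gaussian and Cauchy backgrounds obey the same formulas with $\nu=3$. Minimizing over $r$ gives the following sample sizes.

| Background $P_0$ | Sufficient for global MCCR | Polynomial-time threshold |
|---|---|---|
| Linnik, $\nu\le1$ | $d/w$ | $d/w$ |
| Linnik, $1<\nu<3/2$ | $d/w$ | $d/w^{2-1/\nu}$ |
| Linnik with $\nu\ge3/2$, Laplace, Cauchy, Gaussian | $d/w$ | $d/w^{4/3}$ |

The Gaussian entry can be written $wn=d^{3/4}n^{1/4}$. It is the threshold conjectured by Compton and Schramm (2026), here for responses of finite precision.

**Example 2.** In Example 1, let $P_0$ be a Gamma law of shape $\nu\in(1,2)$, shifted to have mode $0$. This noise is skewed. The edge of its support contributes $r^\nu$ to $J(r)$, and the mode contributes $w^2/(r+w)$. The polynomial-time threshold is therefore $d/w^{2\nu/(\nu+1)}$.

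**Example 3.** Let $p(t)\propto\phi_1(t)(1+\eta\cos(t/\rho))$, where $\eta$ is a small negative power of $n$ and $\rho\le\eta$. This density has a positive Fourier transform and is covered by Theorem 3(a).

Maximizing $\sum_i\cos((y_i-x_i^\top\beta)/\rho)$ over a net reaches accuracy $\rho$ from $n\approx d/\eta^2$ observations, by Hoeffding's inequality. However, smoothing at scale $\rho\log n$ erases the oscillation, so $J_*(\rho)\approx\rho^2$. Efficient estimators thus need about $d/\rho^2$ observations, as least squares does.

## 5 Application

We return to the scales $\sigma=n^\theta$, $\theta\in(-1/4,0)$, of Jing and Yang (2021). Take
$$p=(1-\sigma)\phi_1+\sigma\phi_\sigma,\qquad d=\lceil n\sigma^{7/6}\rceil .$$
This is a two-component normal mixture with a bounded density. It satisfies their conditions on the noise with absolute constants.

Here $a(\sigma)^2/b(\sigma)$ is of order $\sigma$. By Theorem 1, the MCCR estimator at scale $\sigma$ has error at most $\sigma$ with probability tending to one. Least squares has error of order $\sqrt{d/n}\approx\sigma^{7/12}$.

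On the other hand, $J(r)\approx r^2+\sigma^2/r$ for $\sigma\le r\le1$. Apply Theorem 3 with $r=\rho=\sigma^{7/12}n^{-\delta}$ and any small $\delta>0$. Under Assumption 2, no polynomial-time estimator improves on least squares by a power of $n$.

In particular, for every such $\theta$, the estimator (2) cannot be computed in polynomial time, even on data drawn from the model. This applies to iteratively reweighted least squares with any efficient initialization and any polynomial number of iterations and restarts.

## 6 Conclusion

For linear regression with Gaussian design and unimodal noise, the least value of the information profile above the target accuracy determines the polynomial-time sample size. Annealing attains it, and for Gaussian scale mixtures the correntropy loss itself suffices. Where the global minimizer improves on annealing by a power of $n$, subexponential LWE implies that no efficient algorithm can match it.

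The lower bound is conditional, and it is sharp only up to factors $n^{\delta}$. For noises far from unimodal it is proved only after the jitter in Theorem 3(b). Whether that jitter can be removed is left open.
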